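# Tailoring to All Costs at Once: Minimax Estimation of Non-Parallel Linear Boundaries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can one find the optimal classification boundaries when each of them is a hyperplane, yet no single linear model describes the class probability? Hand and Vinciotti (2003) and Buja, Stuetzle and Shen (2005) proposed "tailored" loss functions for this situation. The same model underlies binary regression quantiles in econometrics. Its standard estimators require non-convex optimization, one cost at a time. We show that the problem becomes tractable when all costs are treated together:

- A coupled system of local least squares fits estimates the class probability with mean absolute error of order $(d/n)^{1/3}\log^3 n$ from $n$ cases in dimension $d$. This holds for log-concave predictor distributions and for all distributions they dominate. The class probability need not be smooth or even continuous, and there is no margin condition.
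- The procedure makes one pass over the data, has no tuning parameters, and takes $O(nd^2\log^2 n)$ operations.
- Up to logarithms, no estimator has a better rate in $n$ and $d$, whatever its running time.
- The problem becomes intractable for statistical query algorithms if linearity is given up on an arbitrarily short interval of costs, or if the predictor distribution is unrestricted.

**Keywords:** Tailored proper scoring rules, cost-weighted misclassification, binary regression quantiles, maximum score, defensive forecasting, log-concavity, minimax rates, statistical queries.

# 1 Introduction

Let $y\in\{0,1\}$ be a response, $\mathbf x$ a vector of predictors, and $\eta(\mathbf x)=P[y=1\mid\mathbf x]$. If false positives cost $c$ and false negatives cost $1-c$, the best class 1 region is $\{\eta>c\}$. A linear method can be right about these regions in two senses:

- *Globally*: $\eta$ is a monotone function of one linear form, so that the boundaries are parallel hyperplanes.
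- *Cost by cost*: each region is a half-space, but its orientation changes with $c$. We then call $\eta$ **quasi-linear**.

Hand and Vinciotti (2003) illustrated the second case with a spiral ramp over the unit square. They fitted it by upweighting the cases whose estimated probability is near $c$. Buja, Stuetzle and Shen (2005) identified this scheme as minimization of a proper scoring rule whose weight function peaks at $c$, and they found non-parallel boundaries in real data. They also showed that tailored Beta losses with the logistic link are not convex, and they gave a local argument for stability. Whether the boundaries can be found by a feasible computation remained open.

Econometrics has met the same obstacle. If $y$ records the sign of a latent variable whose conditional quantiles are linear in $\mathbf x$, then $\eta$ is quasi-linear. Manski's (1975, 1985) maximum score estimator of one boundary converges at the rate $n^{-1/3}$ (Kim and Pollard 1990). Its optimization problem, however, is NP-hard (Johnson and Preparata 1978), and exact solutions rely on integer programming (Florios and Skouras 2008). The smoothed criteria of Horowitz (1992) and Kordas (2006) are non-convex as well.

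We show that the cube-root rate, averaged over the whole family of boundaries, can be had for little more than the price of one least squares fit. To our knowledge no polynomial-time estimator for this model has been published, with any rate.

The idea is as follows. Suppose that $\{\eta>c\}=\{\mathbf b_c^T\mathbf x>0\}$, and that among the cases with forecast $q=c$ the residuals are orthogonal to the predictors. Then
$$\mathbf E\left[(\eta(\mathbf x)-c)\,\mathbf b_c^T\mathbf x\ \middle|\ q=c\right]=0 .$$
The integrand is non-negative, so the forecast is either correct or made on the true boundary. This orthogonality is the stationarity condition of a sharply tailored loss. A single tailored fit can meet it vacuously, by moving to where there are no data. When all costs share one forecast this escape is closed, because every case must be assigned to some cost.

Two tasks remain:

- **Algorithm**: to attain approximate orthogonality in every window of costs (Section 3).
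- **Theory**: to convert approximate orthogonality into the optimal error bound (Sections 5 and 6). This is the main work. The function $\eta$ may have plateaus and jumps, and where two boundaries almost meet, a badly predicted case can have a tiny value of $\mathbf b_c^T\mathbf x$.

The algorithm is assembled from known parts. Choosing a forecast so that a mixture of bets cannot gain is *defensive forecasting* (Vovk, Takemura and Shafer 2005). Randomizing between adjacent cells goes back to Foster (1999), and Gaussian mixtures of exponential bets are standard (de la Peña, Klass and Lai 2004). The resulting guarantee is a form of *multicalibration* (Hébert-Johnson et al. 2018), close to those of Luo, Senapati and Sharan (2025) and Hu et al. (2025). Those articles bound the calibration error, not the distance to $\eta$. Globus-Harris et al. (2023) pass from multicalibration to Bayes optimality under a weak learning assumption.

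For parallel boundaries, correlations between residuals and linear forms were exploited by Kalai (2004), Kakade et al. (2011) and Gollakota et al. (2023). The bound of Kakade et al. needs a Lipschitz link and gives absolute error of order $(d/n)^{1/6}$. The rate $n^{-1/3}$ holds for the non-convex least squares estimator (Balabdaoui, Durot and Jankowski 2019).

For a single boundary through the center of a well-behaved distribution, efficient algorithms exist under margin conditions on the noise (Diakonikolas, Kontonis et al. 2020; Diakonikolas, Kane et al. 2021). Off-center boundaries are hard for statistical query algorithms even with Gaussian predictors (Diakonikolas, Kane et al. 2022). Section 8 contains a variant of the latter fact.

The two articles from which the problem is taken will be cited as **HV (2003)** and **BSS (2005)**.

# 2 Quasi-linear class probabilities and the main theorem

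The data $(\mathbf x_t,y_t)$, $t=1,\dots,n$, are i.i.d., and $n\ge3$. The vector $\mathbf x\in\mathbb R^d$, $d\ge 2$, has first coordinate 1, so linear forms include an intercept. Its law is $P$. Throughout we exclude extreme scaling by assuming
$$n^{-1}\,\mathrm{Id}\ \preceq\ \mathbf E\,\mathbf x\mathbf x^T\ \preceq\ n\,\mathrm{Id}. \tag{1}$$
The letter $C$ denotes absolute constants that may change from line to line.

**Definition:** *A function $\eta:K\to[0,1]$ on a convex set is "quasi-linear" if for each $c\in[0,1]$ there is $\mathbf b_c\ne0$ such that $\eta>c$ on $K\cap\{\mathbf b_c^T\mathbf x>0\}$ and $\eta\le c$ on $K\cap\{\mathbf b_c^T\mathbf x<0\}$.*

Examples are monotone single-index models, monotone functions of a ratio of linear forms with positive denominator, and the spiral of HV (2003).

We measure error by
$$\int|q-\eta|\,dP=\int_0^1P\big(\{q>c\}\,\triangle\,\{\eta>c\}\big)\,dc ,$$
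which is the probability between the estimated and the true boundary, averaged over costs. The excess-over-Bayes at any cost $c$ is pointwise at most $|q-\eta|$ (BSS 2005, Section 20). Hence this error also bounds the excess risk of every proper scoring rule whose weight measure has mass one.

**Theorem 1:** *Let $\mu$ be a probability measure with a log-concave density in the $d-1$ free coordinates, and let $K$ be the interior of its support. Assume $P\le\Lambda\mu$. Let $\eta^\circ$ be any quasi-linear function on $K$, and put $\epsilon^2=\int(\eta-\eta^\circ)^2dP$. The estimate $\hat q$ of Section 3 is computed in $O(nd^2\log^2n)$ operations and satisfies*
$$\mathbf E\int|\hat q-\eta|\,dP\ \le\ C\,\Lambda^{2/3}\Big(\frac dn+\epsilon^2\Big)^{1/3}\log^3n .$$

A few remarks:

- If $\eta$ is quasi-linear and $P$ is log-concave, then $\epsilon=0$ and $\Lambda=1$. This covers the example of HV (2003).
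- Taking $\mu$ uniform covers every bounded predictor density on a convex body.
- The procedure does not know $\mu$, $\Lambda$ or $\epsilon$.
- Operations are arithmetic operations and evaluations of elementary functions.

# 3 Tailoring to all costs at once

Let $N$ be the power of two with $n\le N<2n$. A **window** is a closed dyadic subinterval $I$ of $[0,1]$ of length at least $1/N$. The shortest windows $J^1,\dots,J^N$, from left to right, are the **cells**.

Cases are processed in order. Case $t$ receives a forecast $q_t$ and a cell $J_t\ni q_t$, and is then entered in every window that contains $J_t$. Each window maintains a ridge regression of the residuals of its cases:
$$A_I=n^{-2}\mathrm{Id}+\sum_{J_t\subset I}\mathbf x_t\mathbf x_t^T,\qquad \mathbf s_I=\sum_{J_t\subset I}(y_t-q_t)\,\mathbf x_t,\qquad \hat{\mathbf b}_I=A_I^{-1}\mathbf s_I .$$
It also carries a weight
$$W_I=\det(n^2A_I)^{-1/2}\exp\big(\mathbf s_I^T\hat{\mathbf b}_I/2\big).$$

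For a new $\mathbf x$, put $f=\hat{\mathbf b}_I^T\mathbf x$ and $\sigma^2=\mathbf x^TA_I^{-1}\mathbf x$. The votes of a window and of a cell are
$$V_I=\frac{W_I}{\sqrt{1+\sigma^2}}\,\exp\Big(\frac{\sigma^2-f^2}{2(1+\sigma^2)}\Big)\sinh\frac f{1+\sigma^2},\qquad V(J)=\sum_{I\supset J}V_I .$$
Thus a window votes for a higher forecast when its fitted residual is positive. The forecast is placed where the vote changes sign:

1. If $V(J^1)\le0$, take $q=0$ and $J=J^1$.
2. Otherwise, if $V(J^N)\ge0$, take $q=1$ and $J=J^N$.
3. Otherwise find by bisection an index $j$ with $V(J^j)>0\ge V(J^{j+1})$. Take $q=j/N$, and draw $J$ from these two cells with the probabilities that make $\mathbf E\,V(J)=0$.

The forecast is a deterministic function of $\mathbf x$ and the current state. The **estimate** $\hat q$ is this function as it stands just before case $t^*$, where $t^*$ is independent and uniform on $\{1,\dots,n\}$.

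A forecast involves $O(\log n)$ cells, each lying in $O(\log n)$ windows. With rank-one updates of $A_I^{-1}$ and $\det A_I$, each window costs $O(d^2)$ operations. This gives the running time in Theorem 1.

From now on $(\mathbf x,q,J)$ denotes $(\mathbf x_{t^*},q_{t^*},J_{t^*})$. Then $\mathbf x$ has law $P$ and is independent of $\hat q$, and $q=\hat q(\mathbf x)\in J$.

**Lemma 1:** *For every window $I$ and every linear form $v=\mathbf b^T\mathbf x$ with $\int v^2dP\le2n$,*
$$\mathbf E\ 1_{[J\subset I]}\Big((\eta-q)\,v-\tfrac12v^2\Big)\ \le\ \gamma:=\frac{4d\log n}n . \tag{2}$$

**Proof:** Put
$$\Phi_I(\mathbf b)=\sum_{J_t\subset I}\Big((y_t-q_t)\,\mathbf b^T\mathbf x_t-\tfrac12(\mathbf b^T\mathbf x_t)^2\Big).$$
Gaussian integration gives $W_I=\int e^{\Phi_I}d\pi$ with $\pi=N(0,n^2\mathrm{Id})$. For $|r|\le1$, convexity in $r$ and $\cosh v\le e^{v^2/2}$ give
$$e^{rv-v^2/2}\le1+r\,e^{-v^2/2}\sinh v .$$
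Under the probability $e^{\Phi_I}d\pi/W_I$, the variable $v=\mathbf b^T\mathbf x$ is $N(f,\sigma^2)$, and the mean of $e^{-v^2/2}\sinh v$ is $V_I/W_I$. Entering a case with residual $r$ therefore raises $W_I$ by at most $rV_I$.

Consequently $\sum_IW_I$ rises by at most $(y-q)V(J)$. This is non-positive under rules 1 and 2, and it has conditional mean zero under rule 3. Initially $\sum_I W_I<4n$. By Jensen's inequality, $\mathbf E\log W_I\le\log4n$ after the last case.

On the other hand, for every $\mathbf b$,
$$\log W_I\ \ge\ \Phi_I(\mathbf b)-\frac{|\mathbf b|^2}{2n^2}-\frac12\log\det(n^2A_I).$$
By (1), $|\mathbf b|^2\le2n^2$. By (1) and concavity, $\mathbf E\log\det(n^2A_I)\le d\log(1+n^4)$. Hence
$$\mathbf E\,\Phi_I(\mathbf b)\le\log 4n+1+\tfrac d2\log(1+n^4)\le4d\log n .$$
Since $q_t$ and $J_t$ are chosen without $y_t$, we may replace $y_t$ by $\eta(\mathbf x_t)$ in this expectation. Division by $n$ gives (2). $\square$

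The error bounds use nothing about the algorithm except (2).

# 4 The regular case

We first treat a simple case, in which each linear form measures the distance from its level up to a constant factor. Here the predictor distribution is arbitrary, and the bound holds for squared error.

**Theorem 2:** *Assume that for every $c\in[0,1]$ there is $\mathbf b_c$ such that, $P$-almost surely, $\mathbf b_c^T\mathbf x$ has the sign of $\eta-c$ and*
$$|\eta-c|/\Gamma\ \le\ |\mathbf b_c^T\mathbf x|\ \le\ |\eta-c| , \tag{3}$$
*where $\Gamma\ge1$. Then $\mathbf E\int(\hat q-\eta)^2dP\le C\,\Gamma\,(d\log n/n)^{2/3}$.*

**Proof:** We may assume $\gamma\le1$. Use the windows whose length $\rho$ lies in $(\gamma^{1/3}/2,\ \gamma^{1/3}]$. For such a window with center $c$, put $v=\mathbf b_c^T\mathbf x$ and $e=\eta-c$. If $q$ is in the window, then
$$(\eta-q)v-\tfrac12v^2\ \ge\ \tfrac12|v|\,(|e|-\rho)\ \ge\ \frac{e^2}{4\Gamma}-2\rho^2 .$$
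The second inequality follows by separating the cases $|e|\ge2\rho$ and $|e|<2\rho$. Summing (2) over the $1/\rho$ windows gives $\mathbf E\,e^2\le4\Gamma(\gamma/\rho+2\rho^2)$, where $e$ refers to the window containing $J$. Finally $(\eta-q)^2\le2e^2+\rho^2/2$. $\square$

Condition (3) is restrictive. It fails at jumps, and it fails for the spiral of HV (2003), where all boundaries meet at the axis. To do without it we need some geometry.

# 5 The geometry of nested half-spaces

In this section and the next, $\eta$ is quasi-linear on $K$, and sets are identified up to $\mu$-null sets. The empty set and $K$ count as half-spaces.

We use Prékopa's (1973) theorem in two forms. Non-constant linear forms have log-concave densities under $\mu$, and $\mu(\theta A+(1-\theta)B)\ge\mu(A)^\theta\mu(B)^{1-\theta}$ for convex sets $A,B$ and $0<\theta<1$.

The first step is to separate the motion of the boundaries from the values of $\eta$. Let $F(c)=\mu(\eta\le c)$, and let $g(z)=\inf\{c:F(c)\ge z\}$ for $0<z<1$.

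**Lemma 2:** *There is a function $Z(\mathbf x)$, uniform on $(0,1)$ under $\mu$, such that $\eta=g(Z)$ and every set $\{Z>z\}$ is a half-space.*

**Proof:** The map $\mathbf b\mapsto1_{[\mathbf b^T\mathbf x>0]}$ is continuous from the unit sphere to $L^1(\mu)$, so the half-spaces form a compact set. Extend the chain of sets $\{\eta>c\}$ to a maximal chain of half-spaces under inclusion. A maximal chain is closed. Hence the masses of its members form a closed set containing 0 and 1.

Suppose this set has a gap, bounded by the masses of $H\subset H'$, with coefficient vectors $\mathbf b$ and $\mathbf b'$. The half-spaces of $(1-\theta)\mathbf b+\theta\mathbf b'$ lie between $H$ and $H'$, and their masses vary continuously. One of them extends the chain, which contradicts maximality. (If the segment passes through 0, then $H$ is null and $H'$ is full, and any half-space of mass $1/2$ extends the chain.)

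So the chain has exactly one member $H_z$ of each mass $1-z$. Put $Z(\mathbf x)=\sup\{z\in\mathbb Q\cap[0,1]:\mathbf x\in H_z\}$. Then $\{Z>z\}=H_z$, and $\{\eta>c\}=\{Z>F(c)\}=\{g(Z)>c\}$ for every $c$. $\square$

We call $Z$ the **rank**. Plateaus and jumps now reside in $g$ alone.

For $0<\zeta<1$, let $u=u_\zeta$ be the linear form with $\{u>0\}=\{Z>\zeta\}$, *scaled so that its density under $\mu$ equals 1 at zero*. This scaling is possible because a log-concave density is positive and continuous inside its support. The next lemma says that $u$ is then a proxy for $Z-\zeta$.

**Lemma 3:** *For all $s,t>0$,*
$$\mu(u>t,\ Z\le\zeta+s)\ \le\ s\,e^{-t/s}, \tag{4}$$
$$\mu(u\le t,\ Z>\zeta+s)\ \le\ t^2\Big(\frac1\zeta+\frac1s\Big)\qquad\text{if }t\le\zeta . \tag{5}$$
*The same holds with $(u,Z,\zeta)$ replaced by $(-u,1-Z,1-\zeta)$. In particular, $\mu(|u|>t)\le e^{-t}$.*

**Proof:** We may assume $s\le1-\zeta$, because $se^{-t/s}$ increases with $s$ and the set in (5) is null for larger $s$.

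The set $\{Z\le\zeta+s\}$ is a half-space, so $\psi(t)=\mu(u>t,\ Z\le\zeta+s)$ is log-concave on $\mathbb R$. Since the half-spaces are nested, $\psi(t)=s+\mu(t<u\le0)$ for $t\le0$. Thus $\psi(0)=s$, and $\log\psi$ has left derivative $-1/s$ at zero. Concavity gives (4).

Likewise $t\mapsto\mu(u\le t)$ is log-concave, with value $\zeta$ and derivative 1 at zero. Hence $\mu(u\le t)\le\zeta e^{t/\zeta}$. Subtract $\mu(u\le t,\ Z\le\zeta+s)=\zeta+s-\psi(t)$ and use (4). The left side of (5) is then at most
$$\zeta(e^{t/\zeta}-1)-s(1-e^{-t/s})\ \le\ \Big(t+\frac{t^2}\zeta\Big)-\Big(t-\frac{t^2}{2s}\Big).$$

The mirror statements follow by symmetry. The last claim follows from (4) with $s=1-\zeta$ and its mirror image. $\square$

The terms of first order in $t$ cancel. So the points that are close to one boundary but lie beyond another have probability of order $t^2$, not $t$. This exponent is what produces the cube-root rate.

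# 6 Orthogonal residuals force the cube-root rate

**Proposition:** *Let $N^{-2}\le\delta^3\le1/8$ and $L=6\log(1/\delta)$. Let $\nu$ be a measure on triples $(\mathbf x,q,J)$ with $q\in J$, whose $\mathbf x$-marginal is at most $\mu$. Assume that*
$$\int_{J\subset I}\big((\eta-q)v-v^2\big)\,d\nu\ \le\ \delta^3 \tag{6}$$
*for all windows $I$ and all linear forms $v$ with $\int v^2d\mu\le2$. Then $\int|\eta-q|\,d\nu\le C\delta L^{7/3}$.*

The **proof** selects windows adapted to $g$, bounds the error in each of them, and adds the bounds.

**Step 1: Selecting windows.** Let $I^*$ be the closed interval concentric with $I$ and three times as long. Put
$$m(I)=\mu(\eta\in I^*),\qquad M(I)=\max_{I'\supset I}\frac{m(I')}{|I'|}\ \ge1 ,$$
where $I'$ runs over the windows containing $I$, including $I$ itself. Descend from $[0,1]$, and on each branch select the first window with
$$|I|\,m(I)^2\le M(I)\,\delta^3 .$$
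The root is not selected. Since $M(I)\ge m(I)/|I|$, the condition holds as soon as $|I|\le\delta^{3/2}$. Hence every cell lies in exactly one selected window, and the selected windows and their ancestors have at most $L$ different lengths.

A point lies in $I^*$ for at most four windows $I$ of a given length. Bounding the maximum in $M(I)$ by a sum therefore gives
$$\sum_{I\text{ selected}}M(I)\,|I|\ \le\ \sum_{I'}m(I')\ \le\ 4L , \tag{7}$$
where $I'$ runs over the selected windows and their ancestors.

Fix a selected window $I$ with parent $\hat I$. Write $\rho=|I|$ and $M=M(I)$, and define $\ell$ by
$$\rho\,\ell^2=M\delta^3 . \tag{8}$$
Then $\ell\ge\delta^{3/2}$ and $m(I)\le\ell$. The parent was not selected and $M\le2M(\hat I)$, so $2\rho\,m(\hat I)^2>M\delta^3/2$. Hence
$$\ell<2m(\hat I)\le4M\rho . \tag{9}$$

For any window $I'$ define the interval of ranks
$$R(I')=\big[\,\mu(\eta<\min I'^*),\ \mu(\eta\le\max I'^*)\,\big],$$
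which has length $m(I')$. The function $g$ is below $I'^*$ to the left of $R(I')$, inside $I'^*$ on its interior, and above $I'^*$ to its right.

By (9) we can choose a closed interval $Q=[\zeta-a,\zeta+a]$ with
$$R(I)\subset Q\subset R(\hat I),\qquad \ell/4\le a\le\ell/2 .$$
Let $u=u_\zeta$. For $q\in I$ we have, almost everywhere:

- If $Z\in Q$, then $|\eta-q|\le4\rho$.
- If $Z\notin Q$, then $|\eta-q|\ge\rho$, and $\eta-q$ has the sign of $u$.

An interior point $z$ of $Q$ has $g(z)\in\hat I^*$. So it is interior to the intervals $Q$ of at most eight selected windows of each length. Therefore
$$\sum_{I\text{ selected}}1_Q\le8L\quad\text{a.e.},\qquad\qquad\sum_{I\text{ selected}}\ell\le16L . \tag{10}$$

**Step 2: The error weighted by $|u|$.** We claim that
$$\int_{J\subset I,\ Z\notin Q}|\eta-q|\,|u|\,d\nu\ \le\ CL\,\rho\ell^2 . \tag{11}$$

Let $U$ be the union of the sets $\{|Z-\zeta|\le s,\ |u|>Ls\}$ over those $s=a,2a,4a,\dots$ that are less than 2. By (4), $\mu(U)\le8e^{-L}=8\delta^6$. The tail bound of Lemma 3 and the Cauchy–Schwarz inequality give
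$$\int_U(|u|+u^2)\,d\mu\le18\,\delta^3 . \tag{12}$$
Outside $U$ we have $|u|\le La$ if $Z\in Q$, and $|u|\le2L|Z-\zeta|$ if $Z\notin Q$.

Suppose $q\in I$ and $Z\notin Q$. Let $I'$ be the smallest window containing $\hat I$ with $\eta\in I'^*$. Then $|I'|\le2|\eta-q|$. For $I'=\hat I$ this follows from $|\eta-q|\ge\rho$, and otherwise it follows from minimality. Both $Z$ and $\zeta$ lie in $R(I')$, so
$$|Z-\zeta|\le m(I')\le2M|\eta-q| .$$

Now apply (6) to $v=u/(8LM)$, and split the integral into three parts.

- Outside $U$ with $Z\notin Q$, we have $|v|\le|\eta-q|/2$ and the signs agree. The integrand is at least $|\eta-q|\,|v|/2$.
- Outside $U$ with $Z\in Q$, we have $|v|\le\ell/(16M)\le\rho/4$ by (9). The integrand is at least $-\rho\ell/M$, on a set of measure at most $\ell$. By (8) this part is at least $-\delta^3$.
- The part over $U$ is at least $-18\delta^3$, by (12).

So the first part is at most $20\delta^3$. Multiply by $16LM$, add (12) to account for $U$, and use (8). This proves (11).

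**Step 3: The error where $|u|$ is small.** Let $dg$ be the Stieltjes measure of $g$, which has mass at most 1. Put
$$S=\frac\rho a+\frac1\zeta+\frac1{1-\zeta}+\int\frac{dg(z)}{\max(a,|z-\zeta|)} .$$
We claim that for $0<t\le a$,
$$\int_{J\subset I,\ Z\notin Q,\ |u|\le t}|\eta-q|\,d\nu\ \le\ Ct^2S . \tag{13}$$

Since $g(\zeta)\in\hat I^*$, we have $|\eta-q|\le4\rho+|g(Z)-g(\zeta)|$. On the side $Z>\zeta+a$, write $g(Z)-g(\zeta)=\int1_{[\zeta\le z<Z]}\,dg(z)$. By Fubini's theorem this side contributes at most
$$4\rho\,\mu(u\le t,\ Z>\zeta+a)+\int_{z\ge\zeta}\mu\big(u\le t,\ Z>\zeta+\max(a,z-\zeta)\big)\,dg(z).$$
As $t\le a\le\zeta$, inequality (5) bounds this by $Ct^2S$. The other side is symmetric, and (13) follows.

**Step 4: The error in one window.** The set $\{Z\in Q\}$ contributes at most $4\rho\ell$. Outside it, use (11) where $|u|>t$ and (13) where $|u|\le t$:
$$\int_{J\subset I}|\eta-q|\,d\nu\ \le\ 4\rho\ell+\frac{CL\rho\ell^2}t+Ct^2S .$$
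Take $t=(\rho a^2/S)^{1/3}$, which is at most $a$ because $S\ge\rho/a$. Each term is then at most $CL(\rho\ell^2)^{2/3}S^{1/3}$. By (8) this bound factors as
$$\int_{J\subset I}|\eta-q|\,d\nu\ \le\ CL\,\delta\ (M\rho)^{1/3}\,\ell^{1/3}\,(\ell S)^{1/3}. \tag{14}$$

**Step 5: Summation.** The sums of $M\rho$ and of $\ell$ are bounded in (7) and (10). It remains to bound the sum of $\ell S$.

Fix $z\in[0,1]$. For $z'\in Q$ we have $\delta^{3/2}+|z-z'|\le6\max(a,|z-\zeta|)$. Hence, by (10),
$$\sum_{I\text{ selected}}\frac\ell{\max(a,|z-\zeta|)}\ \le\ C\sum_{I\text{ selected}}\int_Q\frac{dz'}{\delta^{3/2}+|z-z'|}\ \le\ CL^2 .$$
The choices $z=0$ and $z=1$ account for the terms $1/\zeta$ and $1/(1-\zeta)$ in $S$. Integration against $dg$ accounts for the last term. Finally $\sum\ell\rho/a\le4\sum\rho=4$. So $\sum\ell S\le CL^2$.

Hölder's inequality applied to (14) now gives
$$\int|\eta-q|\,d\nu\ \le\ CL\delta\,(L\cdot L\cdot L^2)^{1/3}=C\delta L^{7/3}.\qquad\square$$

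**Proof of Theorem 1:** Here $\eta$ is again the true class probability, and $\eta^\circ$ is quasi-linear. We may assume $\Lambda\le n$, since otherwise the bound is trivial. Let $\nu$ be the law of $(\mathbf x,q,J)$ divided by $\Lambda$.

If $\int v^2d\mu\le2$, then $\int v^2dP\le 2n$ and Lemma 1 applies. Moreover
$$(\eta^\circ-q)v-v^2\ \le\ (\eta-q)v-\tfrac12v^2+\tfrac12(\eta^\circ-\eta)^2 .$$
So (6) holds for $\eta^\circ$ with $\delta^3=(\gamma+\epsilon^2)/\Lambda\ge n^{-2}$.

If $\delta\le1/2$, the proposition yields $\mathbf E|\eta^\circ-q|\le C\Lambda\delta\log^{7/3}n$. If $\delta>1/2$, this inequality is trivial. Adding $\int|\eta-\eta^\circ|\,dP\le\epsilon\le\epsilon^{2/3}$ completes the proof. $\square$

# 7 The rate is minimax

**Theorem 3:** *Let $d\ge3$ and $n\ge24\,d\log n$, with $n$ larger than an absolute constant. For every estimator $\hat q$ there are a log-concave $P$ satisfying (1) and a quasi-linear $\eta$ satisfying (3) with $\Gamma=3$ such that*
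$$\mathbf E\int|\hat q-\eta|\,dP\ \ge\ \frac1C\Big(\frac dn\Big)^{1/3}(\log n)^{-1/6}.$$

Thus the rate of Theorem 1 is optimal up to logarithms. By Jensen's inequality, so is the rate of Theorem 2.

**Proof:** Put $k=d-2$, $R=\sqrt{6\log n}$ and $\kappa=1/(2R)$. Let $P_0$ be the law of $\mathbf x=(1,T,G)$, where $T$ is uniform on $(0,1)$ and $G$ is independent and standard normal in $\mathbb R^k$. Let $B$ be the least multiple of 4 with $B^3\ge44n\kappa^2/k$. Since $n\kappa^2/k\ge1$, we have $B\le C(n\kappa^2/k)^{1/3}$.

Cut $[1/4,3/4]$ into $B/2$ blocks of length $1/B$. To block $j$ assign $\theta_j\in\{\pm1\}^k$, and let $\xi_j$ be $\kappa\,\theta_j^TG/\sqrt k$ clipped to $[-1/2,1/2]$. Define
$$\Psi(c)=c+\xi_j\,\mathrm{dist}(c,\mathbb Z/B)\ \text{ on block }j,\qquad\Psi(c)=c\ \text{ elsewhere}.$$
The map $\Psi$ has slopes in $[1/2,3/2]$ and preserves each block. Put $\eta_\theta=\Psi^{-1}(T)$.

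*Separation.* The area between two increasing bijections of $[0,1]$ equals the area between their inverses. Therefore
$$\int|\eta_\theta-\eta_{\theta'}|\,dP_0=\frac1{4B^2}\sum_j\mathbf E|\xi_j-\xi_j'| .$$
Suppose $\theta_j$ and $\theta_j'$ differ in $h\ge1$ places. Without clipping, the mean absolute difference is $2\kappa\sqrt{2h/(\pi k)}$, and clipping changes it by at most $2\kappa n^{-3}$. So it is at least $\kappa h/k$. The distance between $\eta_\theta$ and $\eta_{\theta'}$ is thus at least $\alpha=\kappa/(4B^2k)$ times the Hamming distance.

*Indistinguishability.* Flipping coordinate $i$ of $\theta_j$ changes $\eta_\theta$ only when $T$ is in block $j$, and then by at most $2\kappa|G_i|/(B\sqrt k)$. Both values lie in $[1/4,3/4]$. The Kullback–Leibler divergence between the two samples is therefore at most $22n\kappa^2/(B^3k)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

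Under these two conditions, Assouad's lemma (see Tsybakov 2009, Chapter 2) bounds the maximal risk below by $\alpha/8$ times the number of coordinates. There are $Bk/2$ coordinates, so some $\theta$ has risk at least
$$\frac{\kappa}{64B}\ \ge\ \frac1C\Big(\frac{k\kappa}n\Big)^{1/3}.$$

*Membership in the model.* Condition $P_0$ on the convex set $K_\theta$ where $|\theta_j^TG|<R\sqrt k$ for all $j$. The result is log-concave. The removed set has probability at most $n^{-2}$, so (1) holds and the risk changes by at most $2/n$, which is negligible. On $K_\theta$ there is no clipping. Hence $\frac23(T-\Psi(c))$ is a linear form in $\mathbf x$, and it satisfies (3) with $\Gamma=3$. $\square$

# 8 Neither assumption can be dropped

Theorem 1 assumes linear boundaries at *all* costs, and it restricts the predictor distribution. Both assumptions are needed for computational reasons.

A *statistical query algorithm* (Kearns 1998) sees the data distribution only through expectations of functions $\phi(\mathbf x,y)\in[-1,1]$ of its choice. Each expectation is returned with an arbitrary error no larger than a given tolerance. Gradient descent and reweighted least squares are of this type when they work from bounded averages of limited precision.

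**Theorem 4:** *Fix an interval $[c_0-r,c_0+r]\subset(0,1)$ with $r>0$. Let $k$ be large enough, depending only on $r$, and let $m$ be an integer with $1\le m\le k^{1/4}$. No algorithm with at most $e^{\sqrt k/10}$ queries of tolerance $9k^{-m/32}$ solves either of the following problems.*

*(a) The predictors are standard normal in $\mathbb R^k$, and $\{\eta>c\}$ is a half-space for every $c$ outside the interval. For $c_0+r<c<1$ it is one and the same half-space $H$, of probability $\varepsilon=r^29^{-m}/4$. Find a set $\hat H$ with $P(\hat H\triangle H)\le\varepsilon/2$.*

*(b) The dimension is at most $(k+1)^2$, the law $P$ is arbitrary, and $\eta$ is quasi-linear on a convex set carrying $P$, with values in $\{0,\frac12,1\}$. Find $\hat q$ with $\int|\hat q-\eta|\,dP<1/(24m)$.*

In both problems, minimizing cost-weighted misclassification over half-spaces would succeed with a sample polynomial in the dimension and the inverse accuracy. The proof uses the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Part (a) is a variant of a result of Diakonikolas, Kane et al. (2022).

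**Proof:** Expectations $\mathbf E_0$ and norms refer to standard normal variables, and $f$ denotes a polynomial of degree less than $m$.

*Hiding a direction.* Random sign vectors provide a set $\mathcal V$ of $\lfloor e^{\sqrt k/5}\rfloor$ unit vectors whose pairwise inner products are at most $k^{-1/4}$ in absolute value. Call a function $h$ on $\mathbb R$ *hidden* if $\|h\|_2\le k^{m/16}$ and its projection on the polynomials of degree less than $m$ has norm at most $k^{-m/32}$. For hidden $h$ and $|\phi|\le1$ we claim that
$$|\mathbf E_0\,\phi(G)\,h(\mathbf w^TG)|\le3k^{-m/32}\quad\text{for all but }2k^{m/4}\text{ vectors }\mathbf w\in\mathcal V. \tag{15}$$

To see this, let $\tilde h$ be $h$ minus its projection. By the Hermite expansion, the functions $\tilde h(\mathbf w^TG)$ have pairwise inner products at most $k^{-m/4}\|h\|_2^2\le k^{-m/8}$. Suppose $j\ge1$ of them have inner product above $2k^{-m/16}$ with $\phi$. The Cauchy–Schwarz inequality for their sum gives $4j^2k^{-m/8}\le jk^{m/8}+j^2k^{-m/8}$, so $j\le k^{m/4}$. The same holds for $-\phi$, which proves (15).

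Now let $G$ have density $p(\mathbf w^TG)$ relative to the standard normal law. Let $\eta$ be a function of $z=\mathbf w^TG$, and put $h=(\eta-c_0)p$. The expectation of a query $\phi$ is
$$\mathbf E_0\bar\phi+\mathbf E_0(p-1)\bar\phi+\mathbf E_0\,h\,\big(\phi(\cdot,1)-\phi(\cdot,0)\big),\qquad\bar\phi=c_0\phi(\cdot,1)+(1-c_0)\phi(\cdot,0).$$
Suppose $p-1$ and $h$ are hidden, and answer every query with $\mathbf E_0\bar\phi$. By (15), all these answers are within tolerance for all but a vanishing fraction of $\mathcal V$. The output does not depend on $\mathbf w$. It remains to construct $p$ and $\eta$, and to show that a fixed output fails for most $\mathbf w$. This argument covers randomized algorithms as well.

*(a)* Take $p=1$, and choose $z_0$ with normal tail probability $\varepsilon$. Gaussian hypercontractivity states that $\|f\|_4\le3^{m/2}\|f\|_2$ (see O'Donnell 2014). With Hölder's inequality it gives $\|f\|_2\le3^m\|f\|_1$. Hence $\mathbf E_0|f|1_{[z>z_0]}\le(r/2)\|f\|_1$, and therefore
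$$\mathbf E_0|f|1_{[z>z_0]}\le r\,\mathbf E_0|f|1_{[z\le z_0]} .$$
By the Hahn–Banach theorem there is a function $h$, orthogonal to all $f$, with $h=1-c_0$ above $z_0$ and $|h|\le r$ below. This $h$ is hidden, and $\eta=c_0+h$ is as required, with $H=\{\mathbf w^TG>z_0\}$.

By the Hermite expansion, two of these half-spaces intersect with probability at most $\varepsilon^2+k^{-1/4}\varepsilon$. So their distance exceeds $\varepsilon$, and a fixed $\hat H$ is within $\varepsilon/2$ of at most one of them.

*(b)* Take $c_0=1/2$ and $\theta=k^{-m/16}$. Let $\mathbf x$ list the monomials in $G$ of degree at most two. Then $z$ and $z^2$ are linear forms in $\mathbf x$, say $l_1$ and $l_2$. On the convex set $\{l_2\ge0\}$ put
$$\eta=1\ \text{ if }\theta l_1>l_2,\qquad\eta=0\ \text{ if }-\theta l_1>l_2,\qquad\eta=\tfrac12\ \text{ otherwise}.$$
This function is quasi-linear. On the data it is 1 for $0<z<\theta$, 0 for $-\theta<z<0$, and $1/2$ elsewhere.

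The orthonormal Hermite functions are bounded by $\pi^{-1/4}$ (Indritz 1961). Expanding $f(z)e^{-z^2/2}$ in the first $m$ of them gives
$$\sup_{|z|\le1}|f(z)|\le3m\|f\|_1 . \tag{16}$$
Let $\chi$ be the indicator of $\{|z|<\theta\}$, scaled to have mean $1/(3m)$. By (16) and the Hahn–Banach theorem, there is $\chi_0$ with $|\chi_0|\le1$ such that $\chi-\chi_0$ is orthogonal to all $f$. By symmetrization we may take $\chi_0$ even.

Then $p=1+\chi-\chi_0$ is an even density with $p\ge\chi$ and $\|p\|_2\le C\theta^{-1/2}$. So $p-1$ is hidden. The function $h=(\eta-\frac12)p$ is odd and vanishes for $|z|\ge\theta$. Applying (16) to $f'$, and using $\|f'\|_2\le\sqrt m\,\|f\|_2$, we get
$$|\mathbf E_0\,hf|=|\mathbf E_0\,h\,(f-f(0))|\le3m^{3/2}\theta\,\|f\|_2 .$$
So $h$ is hidden too.

Finally, we may assume $0\le\hat q\le1$. By (15), for most $\mathbf w$,
$$\int|\hat q-\eta|\,dP\ \ge\ \int(\eta-\tfrac12)^2dP-\mathbf E_0\,h\,(\hat q-\tfrac12)\ \ge\ \frac1{12m}-3k^{-m/32}\ \ge\ \frac1{24m}.\qquad\square$$

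# 9 Summary and Discussion

The model for which tailored losses were proposed can be fitted at the minimax rate, up to logarithms, in time nearly linear in the sample size. The procedure keeps the central idea of tailoring, which is to fit a linear model to the cases whose forecasts are near a given cost. It adds the requirement that all these fits share one forecast. Log-concavity then converts orthogonality of the local residuals into accuracy.

BSS (2005, Section 7) argue that under model bias classification is the easier task, because each cost may have its own fit. As a statement about approximation this is correct. For computation the order can be reversed. By Theorem 4(a) one linear boundary can be hard to find, whereas by Theorem 1 the complete family is easy. Estimating the class probability is what allows the other costs to help with the cost of interest.

Two limitations should be noted. First, the regions $\{\hat q>c\}$ approximate half-spaces but need not be half-spaces themselves. If coefficients are wanted, these regions could be used to label further predictor vectors for a robust half-space learner, such as those of Zheng (2026) or Diakonikolas, Kane and Ma (2026) for log-concave distributions. We have not analyzed that step. Second, the optimality of Theorem 1 concerns absolute error. We do not determine the best polynomial-time rate for squared error without condition (3), nor for the excess risk at one prescribed cost.
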